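# The Self-Updating Process with Flat or Nearly Flat Weights Is PSPACE-Hard for Every Non-Euclidean $\ell_q$ Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-updating process, or blurring mean shift, repeatedly moves each of $N$ subjects to a weighted average of the subjects within distance $r$. With the Euclidean distance and equal weights, its clusters are known to be computable in polynomial time. We show that no other $\ell_q$ distance has this property unless P = PSPACE. For every $q\in[1,\infty]$ other than 2, there is a fixed, large dimension in which it is PSPACE-hard to decide whether two subjects end in the same cluster. In that dimension a subject can keep moving by a fixed fraction of $r$ for $\exp(N^c)$ iterations. Both results hold for equal weights and for the weights $\exp(-d/\lambda)$ with $\lambda\ge Nr$. They survive any displacement of the subjects by a small fixed fraction of $r$.

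KEY WORDS: clustering, blurring mean shift, Hegselmann–Krause model, computational complexity.

## 1. Introduction

An iterative clustering method is useful only if its answer can be reached. The self-updating process (SUP) of Chen and Shiu (2007) needs neither an initial partition nor the number of clusters. The subjects move towards their neighbors, and those with a common limit form a cluster. The same iteration is known as blurring mean shift (Fukunaga and Hostetler, 1975; Cheng, 1995) and, with equal weights, as the model of Hegselmann and Krause (2002). The distance is left to the user. Chen and Shiu take the Euclidean distance in their simulations and the city-block distance for image segmentation.

Two kinds of argument have been used to study convergence. The first rests on averaging and nested convex hulls (Lorenz, 2005; Chen and Shiu, 2007; Chen, 2015). It does not depend on the norm, but it says little about speed. For equal weights, Chazelle (2011) obtained a bound of $N^{O(N)}$ iterations and asked for a polynomial bound in fixed dimension.

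The second kind uses an energy function (Roozbehani et al., 2008; Yamasaki and Tanaka, 2024). For equal weights it gives a polynomial bound (Bhattacharyya et al., 2013), improved to $O(N^4)$ by Martinsson (2016). However, it needs an inner product. Proskurnikov and Tempo (2018) review the model for general norms and the question of polynomial termination.

The closest earlier result is that of Proskurnikov and Zabarianska (2026). For every $q\ne2$ they make one mobile subject cycle among four subjects that are forbidden to move. In SUP nobody can be held fixed, and the process always converges. Influence systems whose communication rule can be designed freely are known to simulate Turing machines (Chazelle, 2012). For k-means, the running time can be exponential (Vattani, 2011) and the outcome is PSPACE-hard to compute (Roughgarden and Wang, 2016), but small random perturbations restore a polynomial running time (Arthur et al., 2011).

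Here we prove that, for every $q\neq2$, SUP with the $\ell_q$ distance can carry out a PSPACE-complete computation. The dimension is large but depends only on $q$, and the weights must be equal or nearly equal. For equal weights this gives a complete dichotomy: the clusters are computable in polynomial time for $q=2$ and are PSPACE-hard to compute otherwise. Unlike the slow examples for k-means, ours are stable under perturbation. The main new tool is an arrangement of movable subjects that holds itself in place for an exponentially long time.

Section 2 recalls the algorithm and explains the idea. Section 3 simulates a Turing machine by a walk with predictable traffic. Section 4 turns the walk into a data set, and Section 5 proves that SUP follows it. Section 6 treats the city-block and maximum distances and states the dichotomy. Section 7 concludes.

## 2. Algorithm

Write $\|\cdot\|$ for the $\ell_q$ norm. The process is as follows.

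1. Start from $X_1^{(0)},\dots,X_N^{(0)}\in R^p$.
2. Update all subjects simultaneously by
$$X_i^{(t+1)}=\frac{\sum_j f(X_i^{(t)},X_j^{(t)})\,X_j^{(t)}}{\sum_j f(X_i^{(t)},X_j^{(t)})}.\tag{1}$$
3. Group the subjects according to their limits.

With $d=\|u-v\|$, the proximity of Chen and Shiu is
$$f(u,v)=\begin{cases}\exp(-d/\lambda)&d\le r\\0&d>r.\end{cases}\tag{2}$$
We call $f$ *$\varepsilon$-flat* if $1-\varepsilon\le f\le1$ for $d\le r$ and $f=0$ for $d>r$. Thus (2) is $(r/\lambda)$-flat, and $\lambda=\infty$ gives equal weights. We scale so that $r=1$. Until Section 6 we assume $1<q<\infty$ and $q\ne2$.

Picture crowds that stand out of one another's range, and a single runner who is drawn to the center of the crowds within range. We call a crowd a *post*, its size its *mass*, and the runner a *courier*. A place that the courier visits is a *station*.

**Example 1.** Put heavy posts of equal mass at the unit vectors $e_1,\dots,e_k$, and let $\mathbf 1=e_1+\dots+e_k$. The $q$th power of the distance from $t\mathbf 1/k$ to each post is
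$$\nu(t)=(1-t/k)^q+(k-1)(t/k)^q=1-qt/k+t^qk^{1-q}+o(1/k).$$
For large $k$,
$$\nu(0)<\nu(1)\ \text{ if } q<2,\qquad \nu(3)<\nu(1)\ \text{ if } q>2.\tag{3}$$
So a courier that moves to the centroid $\mathbf 1/k$ can move away from every post. After rescaling, it leaves the range of all of them. This is impossible for $q=2$.

The difficulty is that the courier also pulls the posts. We will arrange that every post is pulled from opposite sides in the right proportion. The extreme posts cannot be balanced, so the traffic must decay exponentially towards the boundary. The proportions must also be independent of the computation.

Constants below may depend on $q$ and on parameters already fixed, but never on the input word. Two points are *apart* if their distance is at least $1+c$ for a constant $c>0$.

## 3. Simulation

Fix a deterministic one-tape Turing machine $\mathcal M$ with a PSPACE-complete language. By padding, we may assume that on words of length $n$ it uses only the cells $0,\dots,n-1$ and halts on cell 0 within $2^{O(n)}$ steps. By running a binary counter first, we make it take at least $2^n$ steps.

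**Definition 1.** *A program on $Z^p$ consists of a finite directed graph and finitely many bits, with a copy of each bit at every $x\in Z^p$. A walker has a position $x$ and follows the arcs. Besides a start node and accepting and rejecting stop nodes, there are three kinds of node.*

- *A test has one incoming and two outgoing arcs. It reads a given bit at $x$, overwrites it by a given function of the value read, and branches on the value read.*
- *A merge has two incoming arcs and one outgoing arc.*
- *A move has one incoming and one outgoing arc, and adds a given $\pm e_i$ to $x$.*

**Lemma 1.** *For every $p$ and every power of two $L\ge4$ there is a program of size polynomial in $p$ and $L$, with at most 12 tests per bit, that has the following properties. For each word of length $n$ the bits can be initialized, in polynomial time per position, so that:*

*(a) The walker starts at 0 and stays within distance $O(n)$ of 0. It stops at 0 after at least $2^n$ steps, and accepts exactly when $\mathcal M$ does.*

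*(b) Each arc has an explicit positive profile $\varphi(x)=\prod_i\varphi_i(x_i)$, where $\varphi_i(j+1)/\varphi_i(j)=1+O(1/L)$ with an absolute constant. At every time there is a number $\Lambda\geq0$ such that, uniformly in $x$, the arc has been traversed $\Lambda\varphi(x)+O(n^{p+1})$ times at position $x$.*

*Proof.* **Assignments.** Consider an assignment $C\leftarrow F(A,B)$ on three distinct bits. Implement it by running the following loop body four times, using a private two-bit counter.

1. Test $C$, set it to 0, and merge the branches.
2. Add 1 modulo 4 to $(A,B)$ by a tree of three tests.
3. At each leaf where $F$ of the new pair is 1, set $C$ to 1. Then merge the leaves.

An input at a neighboring position is reached by a move, after which both branches move back. Branches that are never used lead to stop nodes.

The loop restores $A$ and $B$ and leaves $C=F(A,B)$. Each leaf is visited once, whatever the data. Only the two branches in step 1 have counts that depend on the data. The number of ones read there is $|F^{-1}(1)|+C_{\rm old}-C_{\rm new}$. This telescopes if no other assignment has output $C$. Hence the count of each arc is a fixed multiple of the number of executions, up to $O(1)$.

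Any Boolean update of the local bits can be written with such assignments. By copying, we arrange that each bit is the output of at most one and an input of at most three. This uses at most 11 tests per bit, and leaves one for branching.

**The walk.** The program repeats a round of $2p$ stages. Stages $2i-1$ and $2i$ each change an integer $y_i$ by $\pm1$, and the position is $x_i=\lceil y_i/2\rceil$. At the beginning of a round $y=2x$. So the stage and $x$ determine $y$, and each stage chooses between staying and making one fixed move.

Call a pair (stage, $x$) a state. Each state has a counter modulo $L$ and fixed bits recording the sign of $y_i$. Assignments advance the counter and compute a direction bit, which is then tested. If $y_i=0$, each direction is chosen $L/2$ times per period. Otherwise the first $L/2+1$ steps of each period go towards 0 and the others go away. This is a rotor walk, and the comparison below is of the kind made by Holroyd and Propp (2010).

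Let $\rho=(L-2)/(L+2)$. In $T$ rounds, let $U_j$ count the steps of $|y_i|$ from $j$ to $j+1$, and $I_j$ those from $j$ to $j-1$. For $j\geq1$ we have $U_j\le\rho I_j\le\rho U_{j-1}$, and $U_0\le T$. Therefore all $|y_i|<R$ as long as $T<\rho^{1-R}$. Assume this for now.

Give the edges $\{j,j+1\}$ and $\{-j,-j-1\}$ conductance $\rho^j$ for $j\ge0$. Let $\pi_1(j)$ be the total conductance at $j$. Replace the rotors by random steps with these conductances, reflected at $\pm R$. The resulting chain $P$ on states has stationary measure $\pi=\prod_i\pi_1(y_i)$, with the outer edges omitted at $\pm R$.

Let $o$ be the initial state. Each coordinate drifts towards 0, so it hits 0 within $O(R)$ rounds with probability at least $1/2$. By reversibility, its return probabilities at even times are bounded below by a constant. The coordinates are independent. Hence the expected time to hit $o$ is $O(R)$ from every state.

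Let $V$ count the departures of the rotor walk from each state. Then $V=VP+\zeta$, where every entry of $\zeta$ is $O(L)$. The vector $V-V(o)\pi/\pi(o)$ vanishes at $o$. Elsewhere it equals $\zeta$ times the Green matrix of the chain killed at $o$, whose entries are $O(R)$. There are $O(R^p)$ states, so
$$V=V(o)\,\pi/\pi(o)+O(R^{p+1}).\tag{4}$$
The same formula holds with the untruncated $\pi$ when some $|y_i|\ge R$, since there $V=0$ and $V(o)\pi=O(T\rho^R)=O(1)$.

This gives (b). The arcs of an assignment have profile $\pi$, possibly translated. On a branch of a direction test, the factor $\pi_1(y_i)$ is replaced by the conductance of the chosen edge. An arc used at most once has $\varphi=1$ and $\Lambda=0$.

**The computation.** View $\mathcal M$ as a cellular automaton of radius one on the positions $(j,0,\dots,0)$, $0\le j<n$. All other positions hold an inert symbol. We use the asynchronous simulation of Nakamura (1974). Each cell stores its last two states and its number of updates modulo 3. At the beginning of a round the current cell updates, unless a neighboring tape cell is behind it. The walker stops when the current cell shows a halting state. The tests for this also satisfy (b), since the halting branch is used only once.

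Every period in which all tape cells are visited increases the least number of updates. Summing (4) over the states of the first stage shows that cell $j$ is visited $c_jT+O(R^{2p+1})$ times, where $c_j\ge c\rho^{2n}$. So the walker stops within $2^{O(n)}\rho^{-2n}R^{2p+1}$ rounds. This is less than $\rho^{1-R}$ when $R$ is a large constant times $n$, which proves (a). □

## 4. Construction

The arcs of the program will become *routes*, whose posts are balanced by traffic at neighboring positions. The nodes will become *modules*, whose posts are repaired by a courier traveling on routes.

**Blocks.** Let $k$ be large and even. Put $b=1/2$ if $q<2$ and $b=2$ if $q>2$. In $R^{k+1}$, with basis $e_0,\dots,e_k$ and $\mathbf 1=e_1+\dots+e_k$, define
$$v_0=(a_1+a_2)e_0,\qquad v_l=\kappa(e_l-b\mathbf 1/k)-(-1)^la_2e_0,\qquad v_l'=v_l+(-1)^lv_0$$
for $1\le l\le k$. The positive numbers $\kappa,a_1,a_2$ are chosen below. The vectors $v_0,\dots,v_k$ form a basis. The families $v_1,\dots,v_k$ and $v_1',\dots,v_k'$ have the same mean $w=\kappa(1-b)\mathbf 1/k$. Put $\delta=2\|w\|$.

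The stations of *sign* $\sigma=\pm1$ are
$$S^\sigma(z)=2\sum_{i=0}^kz_iv_i+\sigma(-1)^{z_0}w,\qquad z\in Z^{k+1}.$$
We use $k+2$ families of edges. The $i$th *axis family* consists of all pairs $\{z,z+e_i\}$. The *flip family* consists of the pairs $\{z,z+e_l+(-1)^le_0\}$ with $\sigma(-1)^{z_0}=-1$ and $1\le l\le k$. Each $z$ lies on $k$ flip edges, and the centroid of their midpoints under $S^\sigma$ is $S^{-\sigma}(z)$.

**Lemma 2.** *The parameters can be chosen so that $k>12$, $\delta<1$, and the following hold for some $s\in(0.95,1)$.*

*(a) The midpoint of an edge is at distance $s$ from its endpoints. It is apart from all other stations of the same sign, and from the other midpoints of its family.*

*(b) The midpoint of a flip edge is apart from all stations of the opposite sign.*

*(c) Distinct stations of the same sign are apart. Stations of opposite signs are at distance at least $\delta$.*

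*(d) The numbers $s^q+(\delta/2)^q$, $\;2(s^q-0.3^q)$ and $s^q-0.3^q+0.6^q$ exceed 1.*

*Proof.* The $q$th powers of the half-lengths of the edges are
$$\|v_l'+w\|^q=a_1^q+\kappa^q\nu(2b-1),\qquad \|v_l\|^q=a_2^q+\kappa^q\nu(b),$$
$$\|v_0\pm w\|^q=(a_1+a_2)^q+\kappa^q|1-b|^qk^{1-q}.$$
We first make all three equal to 1. The first two equations determine $a_1$ and $a_2$ from $\kappa$. The third expression then tends to $2^q(1-\kappa^q)$ as $k\to\infty$. By the intermediate value theorem there is a solution with
$$\kappa^q\to1-2^{-q}>1/2,\qquad a_1,a_2\to1/2,\qquad\delta\to0.$$
By (3),
$$\|v_l'-w\|^q=a_1^q+\kappa^q\nu(1)>1.\tag{5}$$

Take any two stations or midpoints. The last $k$ coordinates of their difference have the form $\kappa(\mathbf j-\theta\mathbf 1)$, where $\mathbf j\in Z^k$ and $\theta=b\,\mathrm{mean}(\mathbf j)+O(1/k)$. Fix $\epsilon\in(0,1)$ with $2(1-\epsilon)^q(1-2^{-q})>1$. If $|\theta|\le\epsilon$, then $\|\mathbf j-\theta\mathbf 1\|\ge(1-\epsilon)\|\mathbf j\|$. Otherwise the mean of $\mathbf j-\theta\mathbf 1$ has absolute value at least $\epsilon/3$, so its norm is at least $k^{1/q}\epsilon/3$. For large $k$ the two points are therefore apart unless $\mathbf j$ is $0$ or $\pm e_l$.

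For two stations, or two midpoints of one family, the coordinate sum of $\mathbf j$ is even. So only $\mathbf j=0$ remains, and their labels can differ only in $z_0$. A change in $z_0$ changes the $e_0$ coordinate by at least $2(a_1+a_2)=2+o(1)$. Stations with equal labels and opposite signs are at distance $\delta$.

For a midpoint and a station, the remaining case is that the station's label agrees with that of an endpoint outside $z_0$. Unless it is the label of an endpoint, the $e_0$ coordinates differ by at least $3/2-o(1)$. For an endpoint label the distance is 1 if the signs agree. For a flip edge and opposite signs it is given by (5).

Finally, multiply all vectors by a number $s<1$ close enough to 1. □

**Routes.** Let $\varphi>0$ be a function on $Z^{k+1}$ that changes by a factor $1+O(1/L)$ along each edge. For a configuration $X:Z^{k+1}\to R^{k+1}$, give the edge $\{z,z'\}$ the point
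$$Y_{zz'}=\frac{\varphi(z)X(z)+\varphi(z')X(z')}{\varphi(z)+\varphi(z')}.\tag{6}$$
An *operation* with strength $\omega$ and edge weights $\mu$ is the map
$$X(z)\mapsto(1-\omega)X(z)+\frac{\omega}{D(z)}\sum_{z'}\mu_{zz'}Y_{zz'},\qquad D(z)=\sum_{z'}\mu_{zz'}.$$
Let $h=3(k+1)$ and let $\alpha>0$ be small. We use three kinds of operation, in which all unspecified weights are zero.

- A *flip* has strength $1-h\alpha$ and weight 1 on the flip family of the current sign.
- An *idle* operation has strength $\alpha$ and weight 1 on axis family 1.
- The $h$ *steering* operations are indexed by $0\le i\le k$ and $j\in\{0,1,2\}$, and have strength $\alpha$. For every $z$ with $z_i\equiv j \pmod 3$, the edges $\{z,z\pm e_i\}$ get the weights $(1\pm\tau_i(z))/2$. The controls $\tau_i(z)$ lie in $[-1/2,1/2]$.

Define $\hat S^\sigma$ as $S^\sigma$ with $w$ multiplied by $(1-h\alpha)/(1+h\alpha)$. For constant $\varphi$, a flip maps $\hat S^\sigma$ to $\hat S^{-\sigma}$ and an idle operation fixes it.

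**Lemma 3.** *Let $\alpha$ be small, let $L$ be large in terms of $\alpha$, and let $\|\xi-\xi'\|\le\alpha^2$. Perform at most $h$ idle operations, a flip, the $h$ steering operations, a flip, and at most $h$ idle operations. The controls can be chosen so that $\hat S^-+\xi$ is mapped exactly to $\hat S^-+\xi'$.*

*Before steering, the configuration is within $O_\alpha(1/L)$ of $\hat S^\pm+\xi$. After steering, it is within $O_\alpha(1/L)$ of $\hat S^\pm+\xi'$. During steering, it is within $O(\alpha)$ of $S^++\xi$.*

*Proof.* All estimates are uniform in $z$. A flip or idle operation maps a bounded deviation $E$ from the ideal configuration to $AE+O(1/L)$. Here $A$ is a stochastic matrix with diagonal at least $1-\omega/2-O(1/L)\ge1/2+\alpha/4$. So $A$ has a bounded inverse, given by a Neumann series.

Run forward from the initial configuration and backward from the final one. It remains to steer some $X=\hat S^++\xi+O_\alpha(1/L)$ to some $X'=\hat S^++\xi'+O_\alpha(1/L)$.

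In the three operations for axis $i$, a station is pulled once forward, once backward, and once by both edges. For $i\ge1$ the ideal pulls add up to $\tau_i(z)v_i$. For $i=0$ they add up to $\tau_0(z)v_0-3(-1)^{z_0}w$. Each operation changes the configuration by $O(\alpha)$, with Lipschitz constant $O(\alpha)$ in $\tau$. Hence steering produces
$$X(z)+\alpha\Big[\sum_i\tau_i(z)v_i-3(-1)^{z_0}w+E_\tau(z)\Big],$$
where $E_\tau$ and its Lipschitz constant in $\tau$ are $O(\alpha)$. We must solve
$$\sum_i\tau_i(z)v_i=3(-1)^{z_0}w+\frac{X'(z)-X(z)}{\alpha}-E_\tau(z).$$
In the basis $(v_i)$, the coordinates of $3w$ are at most $3/k<1/4$. The other terms on the right are $O(\alpha)$. So this is the fixed point equation of a contraction on $\{\sup|\tau_i(z)|\le1/2\}$. □

Fix an integer $H$ with $(H-4)(\delta/2)^q>2$. Let $m$ be large and put
$$G=m^2,\qquad p=G(k+1).$$
Let $L$ be the power of two in $[m^3,2m^3)$. View $R^p$ as a product of $G$ blocks, and call $z=(z^1,\dots,z^G)\in Z^p$ a *site*.

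A *route* is specified by a profile $\varphi$ that is a product over blocks, and by offsets $\xi,\xi'\in R^p$ that differ by at most $\alpha^2$ in each block. It has $2G$ steps. At step $j$ the following blocks, numbered modulo $G$, are active.

- Block $j$ flips.
- For $1\le i\le h$, block $j-iH$ performs the $i$th steering operation if $1\le j-iH\le G$, and an idle operation otherwise.

Since $G\ge(h+1)H$, every block undergoes a sequence as in Lemma 3, and we use the controls given there. Operations on one block are at least $H$ steps from each other, even across consecutive routes. At each time the route has one station per site, whose components are the block configurations evaluated at that site.

For each step we now place *route posts*. Choose an active block $\gamma$, an edge of positive weight in it, and labels $z^{\gamma'}$ for all other blocks. The post has component (6) in block $\gamma$ and the current station components elsewhere. It is thus the $\varphi$-weighted mean of two stations, which we call its *ends*. Give it the weight
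$$\omega_\gamma\,\mu\prod_{\gamma'\ne\gamma\text{ active}}D_{\gamma'}(z^{\gamma'}).\tag{7}$$
These weights lie between two positive constants. The strengths of a step sum to 1, so the posts from block $\gamma$ carry the fraction $\omega_\gamma$ of the total weight at each station. Therefore *the weighted centroid of the posts that have a given station as an end is the next station of the same site.*

**Modules.** A module consists of posts, *inner stations*, *exits* and *ports*. Some inner stations are *entries*. Entries, exits and ports are called *junctions*. When a courier at $x$ is the only neighbor of a post of mass $K'$ at $y$, the equal-weight update moves that post to $(K'y+x)/(K'+1)$.

**Lemma 4.** *Each merge, and each bit together with its tests, has a module with one entry per incoming arc and one exit per outgoing arc. The dimension, diameter, masses and margins are independent of $m$, and the following hold.*

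*(a) The posts are mutually apart, and so are the junctions. Every post is at distance at least $s$ from every junction. Every inner station is at distance more than $\delta/2$ from every exit and port.*

*(b) A port is in range of one post and apart from the others. An exit is apart from all posts.*

*(c) Each exit of a test has a list of ports to be visited afterwards. Each entry of a merge has a list to be visited beforehand. With these visits, equal-weight updates carry a courier from an entry to the correct exit, and every post ends exactly at its rest position. A bit is stored by one post with two rest positions. Throughout, all courier–post distances are bounded away from 1.*

*Proof.* For $s_1\in[s,1)$ put $u_l=(s_1/s)(v_l'+w)$. A *catapult* at a station $x$ consists of $k$ posts of mass $\Gamma K$ at the points $x+u_l$. Here $\Gamma$ and $K$ are large integers, and each catapult uses $k+1$ coordinates of its own. By Lemma 2, these posts are mutually apart. They move the courier by more than $\delta/2$, to a landing point that is apart from all of them.

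For a bit, take a memory post of mass $K$. It rests at $e_0/(100K)$ for the value 1 and at $-e_0/(100K)$ for the value 0. The $j$th test has the entry
$$x_j=(1/4)^{1/q}e_0+(3/4)^{1/q}e_j,$$
with a catapult at $x_j$. The memory post is in range of $x_j$ exactly when the value is 1. So each test has two landing points.

As $\Gamma,K\to\infty$, both landing points tend to the centroid of the catapult. This centroid is apart from every post, since the $q$th power of its distance to 0 is at least $1+\delta^q$, and $\|x_j-x_{j'}\|^q=3/2$ for $j\neq j'$. The posts are also mutually apart, and each entry is apart from the other catapults. Fix $\Gamma$ so large that these properties hold for the actual landing points, for all $s_1$ and all large $K$. Distinct entries and landing points are then at distance at least $\beta=1/(2k\Gamma)$, and we may assume $\beta<\delta/2$. Fix $s_1$ with $s_1^q+\beta^q>1$.

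To each landing point attach a chain of $H$ catapults, whose last landing point is an exit. A merge module consists of two such chains with a common last landing point.

The pieces are joined in a tree and use disjoint coordinates, so $q$th powers of distances add along the tree. A post and a station outside its piece give at least $s_1^q+\beta^q>1$. Posts in different pieces give at least $2s_1^q>1$. The length of the chains makes all entries and exits mutually apart.

It remains to repair the posts. Suppose a post of mass $K'$ must be taken from $y_1$ to $y_2$. Put $\theta=K'/(K'+1)$ and $o=y_1+(y_2-y_1)/(1-\theta^4)$. With two new coordinate vectors $e'$ and $e''$, create the ports
$$o+te',\qquad o-\theta te',\qquad o+te'',\qquad o-\theta te''.$$
When they are visited in this order, the new coordinates cancel and the post arrives at $\theta^4y_1+(1-\theta^4)o=y_2$.

After a test, use this to restore every post that was pulled and to put the memory post at its new value. In a merge, let each post rest where a passage leaves it, and use the ports to put it back just before the next passage. Each list gets its own ports.

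In all cases $\|y_2-y_1\|\le1.02/K'$, so $\|o-y_1\|<0.3$ for large $K$. Choose $t$ so that $\|o-y_1\|^q+t^q=((1+s)/2)^q$. Every post moves by only $O(1/K)$. For large $K$ its ports are therefore at distances strictly between $s$ and 1, and the earlier inequalities persist.

We have $t^q>s^q-0.3^q$, and $o$ is at distance more than $0.6$ from all other posts and from all entries and exits. By Lemma 2(d), the ports are apart from these points and from one another. Finally, $\theta t>1/2>\delta/2$ separates the ports from the inner stations. □

**Assembly.** The start node and the stop nodes become modules with a single junction. A stop junction counts as an inner station. An accepting stop also gets a *marker*, which is a post of mass 1 at distance $(1+s)/2$. In Lemma 5, the points of the segment between this stop and its marker also count as inner stations. A move becomes a chain of single-junction modules called *waypoints*, whose number depends only on $k$ and $\alpha$.

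All modules fit in some $R^{m_0}$ with $m_0$ independent of $m$, and their number is polynomial in $m$. For large $m$ we can place them in $R^m$ by appending distinct vectors from $\{0,2\}^{m-m_0}$. Different modules are then at distance at least 2.

Divide the $G=m^2$ blocks into $m$ *rows* of $m$ consecutive blocks. Define an isometry $J:R^m\to R^p$ by putting $m^{-1/q}a_ie_0$ in the $i$th block of every row of $J(a)$. At each site $z$, place a copy of all modules by the map
$$a\mapsto\big(\hat S^-(z^1),\dots,\hat S^-(z^G)\big)+J(a).$$

Each arc of the program becomes a chain of routes from its exit, through the required ports, to the next entry. The route from junction $a$ to junction $a'$ has offsets $J(a)$ and $J(a')$. These are $O(m^{-1/q})$ in each block, so Lemma 3 applies. Each junction begins at most one route and ends at most one.

A move in coordinate $l$ of some block is made by routes through its waypoints. In that block, called *exceptional*, the offset changes in equal steps of size at most $\alpha^2$. It ends at the usual offset plus $\pm2v_l$ if $l\ge1$, or plus $\pm4v_0$ if $l=0$. The final stations are thus junction copies at sites translated by $\pm e_l$ or $\pm2e_0$.

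Let $\iota(x)$ be $x$ with its zeroth coordinate doubled in each block. Every site is uniquely of the form $\iota(x)+u$, where $u\in\{0,3\}^G$ occupies the zeroth coordinates. We use $2^G$ couriers, one for each $u$, which run identical copies of the program in lockstep. At the site $\iota(x)+u$, a route has the profile $\varphi(x)$ of its arc. For a move we use the incoming arc. This is a product profile that changes by a factor $1+O(1/L)$ along edges, as required.

**Lemma 5.** *Let $\alpha$ be small and then $m$ large. All posts are mutually apart. A route post is at distance $s+O(\alpha)$ from its ends, and is apart from every other route station and inner station. A module post is apart from all stations, except possibly the junctions and inner stations of its own copy of its module.*

*Proof.* Give the stations after step $j$, and the posts of step $j+1$, the time $j$ modulo $2G$. Points of modules have time 0. Up to an error $O(\alpha)$ and the offset, each block component of an object is a station of Lemma 2. The only exception is the block $\gamma$ in which a route post was built, where it is a midpoint. Outside exceptional blocks the offsets are $O(m^{-1/q})$. The number of blocks whose signs differ at two times equals the cyclic distance between the times.

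*Case 1: the times differ by at least $H$.* Discard the at most four blocks that are exceptional or contain a midpoint. At least $H-4$ blocks of opposite signs remain. Each contributes at least $(\delta/2)^q$ to the $q$th power of the distance, so the objects are apart.

*Case 2: the objects are fewer than $H$ steps from each other along one route or two consecutive routes.* Their offsets then agree up to $O(\alpha)$ in every block, after relabeling sites at the end of a move.

Consider a post built in block $\gamma$, and an object whose $\gamma$ component is a station. The sign of $\gamma$ is the same for both, unless the post belongs to a flip and the other object comes later. In that event they are apart by Lemma 2(b). Otherwise block $\gamma$ contributes at least $s^q-O(\alpha)$.

Two posts built in different blocks are therefore apart, as $2s^q>1$. For a post and a station of different times, some other block has flipped in between, and $s^q+\delta^q>1$. The remaining pairs have equal times and lie on the same route. They are settled by Lemma 2(a) and (c).

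For the other cases the times differ by less than $H$, and we need an estimate by rows. In all but a bounded number of blocks, the two components have the form
$$\hat S^\sigma(z^\gamma)+J(a)_\gamma+O(1/L),\qquad \hat S^\sigma(\tilde z^\gamma)+J(\tilde a)_\gamma+O(1/L),$$
with the same sign $\sigma$. For a route object, $a$ is the first junction of its route if the block has not yet been steered, and the last junction if it has. For a module object, $a$ is its point in $R^m$. The excluded blocks are those that are exceptional, contain a midpoint, flip between the two times, or are being steered. Their number is bounded independently of $m$.

Steering proceeds through the blocks in order. So all but $O(1)$ rows consist of blocks of the above form with a single pair $(a,\tilde a)$. If $z^\gamma\ne\tilde z^\gamma$ in one of these blocks, the objects are apart by Lemma 2(c). Otherwise, since $1/L\le m^{-3}$, these rows contribute at least
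$$(1-o(1))\Delta^q\qquad(m\to\infty),\tag{8}$$
where $\Delta>0$ is any constant lower bound for $\|a-\tilde a\|$.

*Case 3: any other pair of route objects.* If the interval between the times does not wrap around the cycle, the routes are different. Then $a,\tilde a$ are their two first junctions or their two last junctions. If it wraps, $a,\tilde a$ are a last and a first junction, which differ because we are not in Case 2. Distinct junctions are apart, so (8) exceeds 1 by a margin.

*Case 4: a module object and a route object that is not a junction copy.* Let $a$ be the junction of the route nearest in time. If the route has an exceptional block, then $a$ is a waypoint, and (8) applies with $\Delta=2$. Otherwise the module object plays the part of a station of time 0 in Case 2, and the contributions found there add to (8). By Lemma 4(a), we get the following lower bounds, up to arbitrarily small errors.

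- A module post and a route post give $2s^q$.
- A module post and a route station give $s^q+\delta^q$.
- An inner station and a route post of time 0 give $s^q+(\delta/2)^q$.

All three exceed 1. An inner station and a route post of nonzero time are apart as in Case 2.

Finally, module objects at different sites are apart by Lemma 2(c). At the same site, Lemma 4 and the placement of the modules apply. A waypoint with an exceptional offset is covered by (8) with $\Delta=2$. □

All parameters, including $p$, are now fixed. The inequalities we need have positive margins, and the linear identities we need hold for all values of the parameters. We may therefore replace the finitely many real parameters, including the scale of $J$, by nearby rationals.

## 5. Convergence

We must show that small errors do not accumulate over exponentially many iterations. The reason is a quantitative form of the shrinking of convex hulls. Errors arise only where distant points are averaged, and such averaging reduces the squared Euclidean norm.

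**Lemma 6.** *Fix any norm on $R^p$ and $c_0\in(0,1/2)$. Consider finitely many posts, and couriers of mass 1, with reference positions $x_P(t)$ of norm at most $R$ for $0\le t\le T$, where $R\geq1$. Let $A_t$ be the matrix of mass-weighted averaging over distance at most 1. Suppose that for $t<T$:*

1. *Distances between distinct bodies lie in $[1/2,1-c_0]$ or are at least $1+c_0$.*
2. *Each post $P$ has at most one neighbor, which is a courier, and $x_P(t+1)=(A_tx(t))_P$.*
3. *Each courier $P$ has two neighbors of $A_t$-weight at least $c_0$, and $\|x_P(t+1)-(A_tx(t))_P\|\le\varepsilon$.*

*Replace each body by as many subjects as its mass, each within $\eta$ of $x_P(0)$. Run (1) with an $\varepsilon$-flat $f$. There is a constant $C$, depending only on the norm and $c_0$, such that every subject stays within $3\eta+CR^2\varepsilon$ of its reference position up to time $T$, provided this bound is less than $c_0/2$.*

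*Proof.* We use induction on $t$. While the bound holds, the actual neighbor relation is that of the reference positions.

Let $e_P$ be the largest error in body $P$, let $d_P$ be its diameter, and put $E_P=e_P+d_P$. Write $b_P=1-(A_t)_{PP}$. The normalized weights in (1) differ from equal weights by factors $1+O(\varepsilon)$. So each subject of $P$ lands within $O(\varepsilon)(d_P+b_P)$ of the plain average of its neighbors. That average is the same for all subjects of $P$.

A post has $(A_t)_{PP}\ge1/2$, which absorbs the term $O(\varepsilon)d_P$. A courier has $d_P=0$ and $b_P\ge1/2$. In both cases
$$E_P(t+1)\le(A_tE(t))_P+C_1\varepsilon b_P.\tag{9}$$

Let $Q_P(t)$ be the squared Euclidean norm of $x_P(t)$. By assumptions 1–3, the variance of the reference positions under row $P$ of $A_t$ is at least a constant times $b_P$. This variance equals $(A_tQ(t))_P-Q_P(t+1)$, exactly for a post and up to $O(R\varepsilon)$ for a courier. For $C$ large, the proviso makes $R\varepsilon$ small. Hence
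$$(A_tQ(t))_P-Q_P(t+1)\ge c_1b_P.\tag{10}$$

By (9) and (10), the maximum over $P$ of $E_P+(C_1\varepsilon/c_1)Q_P$ does not increase. Initially it is at most $3\eta+CR^2\varepsilon$. □

We now define the data for a word of length $n$. Keep the posts within distance $C_2n$ of the origin, with $C_2$ large. By Lemma 1(a), these include all posts that the couriers will meet. Module posts start at rest, with the bits given by Lemma 1. A route post gets an integer mass within 2 of $M$ times its weight (7), where
$$M=C_3n^{p+3}.$$
The couriers start at their start junctions. The total number of subjects is $N=O(n^{2p+3})$.

The reference motion is as follows. Each courier runs through the stations prescribed by the program, until the time $T$ at which it stops. Each post is updated with equal weights whenever the construction puts a courier in its range.

Two couriers are always at sites that differ by 3 in some coordinate. So they are apart, and they are never at the two ends of one post. Module posts behave as in Lemma 4.

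Consider a route post with initial position $Y$ and ends $X,X'$ at sites $z,z'$. Let $x_1,x_2,\dots$ be the successive positions from which it is pulled. By Lemma 1(b) and (6),
$$\sum_{i\le j}(x_i-Y)=\Lambda\big[\varphi(z)(X-Y)+\varphi(z')(X'-Y)\big]+O(n^{p+1})=O(n^{p+1}).$$
If its mass is $M'$ and $\theta=M'/(M'+1)$, its displacement after $j$ pulls is
$$(1-\theta)\sum_{i\le j}\theta^{j-i}(x_i-Y)=O(n^{p+1}/M),$$
by summation by parts. For large $C_3$ this is well below the margins of Lemmas 4 and 5. Assumptions 1 and 2 of Lemma 6 follow.

At an inner station, the courier obeys the equal-weight update exactly. At a route station, its next station is the centroid of the initial post positions under the weights (7). The displacement of the posts changes this centroid by $O(n^{p+1}/M)$. Rounding, the courier's own mass, and a module post seen from a port change it by $O(1/M)$. In either case the courier has $k$ neighbors whose weights are bounded below. So assumption 3 holds with $\varepsilon=c/n^2$, for any prescribed $c>0$, once $C_3$ is large.

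Apply Lemma 6 with $R=O(n)$ and a small constant $\eta$. The actual process stays within an arbitrarily small constant of the reference motion until time $T\ge2^n$. Every reference step of a courier has length at least $\delta/2$.

At time $T$, divide the subjects into groups. Each post is a group. A rejecting courier is a group by itself, and an accepting courier is grouped with its marker. Each group has diameter less than 1. By Lemma 5, the convex hulls of different groups are at distance more than 1. The groups stay in their hulls and never interact again. Within a group all weights are at least $1-\varepsilon$, so it contracts to one point.

The data can be computed in polynomial time. Only $O(n^p)$ posts are needed, with positions to constant accuracy and weights to accuracy $O(1/M)$. The Neumann series and the contraction in Lemma 3 converge geometrically, and their truncations use only nearby sites.

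Let subject 1 be the courier with $u=0$, and let subject 2 be the marker at site 0. We have obtained the following result.

**Theorem 1.** *Let $1<q<\infty$ and $q\ne2$. There are a dimension $p$, constants $c,C>0$, and a polynomial-time algorithm that maps each word of length $n$ to an integer $K_0$ and to $N\le Cn^C$ rational points in $R^p$, with the following property. Displace each point arbitrarily by at most $c$. Run SUP with the $\ell_q$ distance, $r=1$, and any $(c/n^2)$-flat proximity. Then:*

1. *Subjects 1 and 2 end in the same cluster if and only if $\mathcal M$ accepts the word.*
2. *The number of clusters is $K_0$ if $\mathcal M$ accepts, and is larger otherwise.*
3. *Subject 1 moves by at least $c$ in each of the first $2^n$ iterations.*

## 6. Application

We now turn to the city-block distance, which Chen and Shiu use for images, and to the maximum distance. Both follow from the case $q=3/2$ by classical embeddings.

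For every $\epsilon>0$ and $q\in\{1,\infty\}$, there is a rational linear map $W$ from $R^p$ into some $R^{p'}$ with
$$(1-\epsilon)\|x\|_{3/2}\le\|Wx\|_q\le(1+\epsilon)\|x\|_{3/2}.$$
For $q=\infty$, take as the rows of $W$ a fine net of the dual unit sphere. For $q=1$, let $\xi$ have independent symmetric $3/2$-stable coordinates. Then $E|\langle x,\xi\rangle|$ is a constant multiple of $\|x\|_{3/2}$. Take many independent copies of $\xi$, suitably scaled, as the rows, and use the uniform law of large numbers on the unit sphere. In both cases, round the entries.

Apply $W$ to the reference motion for $q=3/2$. Averages are preserved, and for small $\epsilon$ so are all margins. Lemma 6 holds for any norm, so the rest of the proof is unchanged.

**Theorem 2.** *Theorem 1 also holds for $q=1$ and $q=\infty$.*

Taking $C_3$ large ensures $N\ge n^2/c$. The proximity (2) is then $(c/n^2)$-flat for every $\lambda\ge Nr$. Appending zero coordinates extends the examples to all higher dimensions.

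For comparison, let $q=2$ and let the weights be equal. Martinsson (2016) proved that in any dimension the process stops within $O(N^4)$ iterations. Each iteration multiplies a common denominator of the coordinates by at most $N!$. Exact simulation therefore takes polynomial time.

**Corollary 1.** *Consider the problem of deciding, for rational data, whether SUP puts two given subjects in the same cluster.*

1. *For $q=2$ and equal weights, it can be solved in polynomial time in every dimension.*
2. *For each $q\in[1,\infty]$ with $q\ne2$, it is PSPACE-hard in every dimension $p\ge p(q)$. This holds for equal weights and for the proximity (2) with any $\lambda\ge Nr$. In the same setting there is $c>0$ such that, for infinitely many $N$, some subject can move by at least $cr$ in each of $\exp(N^c)$ iterations.*

A stopping rule that waits for all movements to fall below $cr$ does not shorten these runs. Neither does random noise. Independent Gaussian errors with standard deviation $c'r/\sqrt{\log N}$, for small $c'$, displace every subject by less than $cr$ with probability at least $1-1/N$. The data have diameter only $O(nr)$. So in this setting SUP has no polynomial smoothed bound of the kind known for k-means.

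## 7. Conclusion

SUP converges for every $\ell_q$ distance, but the choice of distance decides whether its limit can be found efficiently. With equal weights, the Euclidean distance is the only $\ell_q$ distance for which the clusters can be computed in polynomial time in every dimension, unless P = PSPACE. Exponents arbitrarily close to 2 are already hard.

The result has two main restrictions. The dimension $p(q)$ is very large, and we have not estimated it. The weights must also become flat as the instance grows. In particular, the theorems do not cover the five dimensions and the fixed ratio $\lambda/r=3$ of the image example of Chen and Shiu. It remains open whether hardness holds in small dimensions or for a fixed ratio $\lambda/r$.
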